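\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\sech}{sech}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ARL}{\mathrm{ARL}}
\newcommand{\WADD}{\mathrm{WADD}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Change Point Detection via Denoising Can Fail at Every Noise Scale: Query-Bounded and Shallow Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noise injection is the standard remedy for the insensitivity of score matching to mixture weights, and it underlies recent score-based change detectors. With exact scores, every change is visible at some noise scale. We show that this can fail for denoisers that are optimal under a computational budget.

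Our main result concerns a black-box model in which denoisers may query the pre- and post-change densities on $\{\pm1\}^d$. For each fixed $\alpha\in(0,1/2]$, we construct a change that CUSUM detects with delay $O(\log\gamma)$ at average run length $\gamma$, using one query per observation. Now allow denoisers $2^{(1-\alpha)d}$ queries and $\Lambda=2^{\Theta(\alpha d)}$ trained bits, and let them minimize the loss offline over a class closed under a simple parameter-free check. Their expected loss moves by at most $1/\Lambda$ at the change. Every CUSUM that accesses the densities only through their outputs, read with Gaussian round-off of scale at least $1/\Lambda$, has delay $\Omega(\min\{\gamma,\Lambda\})$. This holds for every corruption process that makes no density queries and is the same in training and detection, including Gaussian noise at any scales, masking, and next-symbol prediction.

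Our second result uses no oracle. For a parity change whose log-likelihood ratio is a single neuron, we consider optimally trained one-hidden-layer denoisers with bounded activations and polynomial output weights. The noise variance that maximizes the detection drift is $(2+o(1))/(\pi\sqrt d)$, and the drift there is only $e^{-\pi\sqrt d/2}$ up to polynomial factors.
\end{abstract}

\section{Introduction}

A sequential change detector must react quickly when the distribution of a data stream shifts, while rarely raising false alarms. For known distributions the CUSUM procedure solves this problem \cite{page,lorden}. For complex high-dimensional data, an attractive alternative is to train one model on each regime and monitor which model fits the incoming data better.

Zhou, Xie, Peng and Zhu \cite{zhou} proposed training these models by denoising score matching (DSM). Their reason was that plain score matching learns little about low-density regions. In its best-known form, this weakness makes scores almost insensitive to the weights of well-separated modes \cite{wenliang}. Injected noise makes the modes overlap and exposes the weights \cite{songermon}. The delay bounds in \cite{zhou} assume that the trained networks are close to the true scores, and that paper leaves open the choice of an optimal noise scale.

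This leads to a more basic question. A trained network is at best the optimal denoiser within its budget, and it may be far from the true score. \emph{If a change is easy to detect, must there be some way of injecting noise under which the best affordable denoisers detect it?} For exact scores the answer is yes, because the detection drift integrates over noise scales to the Kullback--Leibler divergence. One might expect the same of imperfect denoisers, since detection only requires each to do slightly better on its own distribution.

In this paper, we show that the answer is no in two standard models of limited computation. The main obstruction is simple. A denoiser that fails to find the mode that generated its input never sees the weight of that mode. A denoiser that finds the mode should output it, whatever its weight. Weights affect the best output only when several modes compete to explain the input, and finding competing modes can require almost exhaustive search.

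The contributions are the following.
($i$) For denoisers with black-box access to both densities, we exhibit a change that one query per observation detects, but that leaves the loss of optimal denoisers essentially unmoved even with $2^{(1-\alpha)d}$ queries. The model class must be closed under a parameter-free check. The corruption process is arbitrary apart from making no queries, and training may use unlimited data and time to set exponentially many bits (Lemma~\ref{lem:loss}).
($ii$) No stopping rule that reads these denoisers' outputs with a small round-off error, and makes no queries itself, can notice the change within an exponentially long horizon. For imperfect denoisers we bound the detection power by the training suboptimality (Theorem~\ref{thm:main}).
($iii$) For one-hidden-layer networks with bounded activations and an explicit parity change, we determine the noise scale that maximizes the drift, and show that the best drift is exponentially small in $\sqrt d$ (Theorem~\ref{thm:shallow}).

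\vspace{.05in}
\noindent{\bf Related work}.
Score-based CUSUM was introduced in \cite{wu} and combined with DSM in \cite{zhou}. Adibi et al.\ \cite{adibi} integrate exact scores of smoothed empirical distributions over noise scales and obtain a Kullback--Leibler drift. Differences of denoising losses are also used as classifiers \cite{li}. The weakness of plain score matching on multimodal data is studied in \cite{wenliang,koehler}. Positive results for multiple noise scales \cite{qin,chewi,dennehy} concern well-specified models or accurate scores. Our results show that optimality within a model class cannot in general replace those hypotheses.

The closest negative result is due to Montanari and Vu \cite{montanari}. Under an information--computation gap, they show that some near-optimal efficient denoisers, and all sufficiently Lipschitz ones under further conditions, produce incorrect samples. Score estimation can be cryptographically hard \cite{song}, and autoregressive models cannot represent all efficiently computable energies \cite{lin}. These works show that a model fails to fit a distribution. This leaves open whether it can still tell two distributions apart, which is a much weaker task. Random point sets are also the hard instances in \cite{xun}, where smoothed scores are supplied by an oracle and the task is sampling. Width lower bounds for shallow score networks appear in \cite{dogariu}.

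Two of our tools are borrowed. Deleting a random part of an oracle to handle precomputed advice comes from time--space tradeoffs in cryptography \cite{yao,de}. The Fourier analysis of shallow networks is in the spirit of \cite{eldan}.

\section{Problem Setup}

Let $\mathcal X=\{\pm1\}^d$. The observations $x_1,x_2,\ldots\in\mathcal X$ are independent, with probability mass function (density) $p_0$ for $t<\nu$ and $p_1$ for $t\ge\nu$. We write $\PP_\nu,\E_\nu$ for this law, with $\nu=\infty$ meaning no change. A stopping time $T$ is judged by its average run length and worst-case average detection delay,
\[
\ARL=\E_\infty T,\qquad
\WADD=\sup_{\nu\ge1}\esssup\E_\nu\big[(T-\nu+1)^+\mid x_1,\ldots,x_{\nu-1}\big].
\]
A \emph{CUSUM rule} has the form
\begin{equation}\label{eq:cusum}
\mathcal S_0=0,\qquad \mathcal S_t=\mathcal S_{t-1}^++\Delta_t,\qquad T=\inf\{t\ge1:\mathcal S_t\ge\tau\},
\end{equation}
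where $\tau>0$ and $\Delta_t$ is a fixed function of the data received at step $t$.

In both of our constructions, $\log(p_1/p_0)=\pm\log3$ on the common support and $\KL(p_1\|p_0)=\frac12\log3$. Taking $\Delta_t=\log(p_1/p_0)(x_t)$ and $\tau=\log\gamma$, Lorden's bound \cite{lorden} and Wald's identity give
\begin{equation}\label{eq:easy}
\ARL\ge\gamma,\qquad \WADD\le2\log_3\gamma+2 .
\end{equation}

\section{Denoising-Based Detectors}

\subsection{Preliminaries}

Let $y=x+\sigma\xi$ with $\xi\sim\mathcal N(0,\mathbf I)$, and write a score model as $s(y)=(D(y)-y)/\sigma^2$. The DSM objective $\E\|s(y)+\xi/\sigma\|^2$ of \cite{vincent} under $p_i$ equals $\sigma^{-4}L_i(D)$, where
\[
L_i(D)=\E_{x\sim p_i}\|D(y)-x\|^2 .
\]
Given denoisers $\widehat D_0,\widehat D_1$ trained on the two regimes, the loss-difference increment and its post-change mean, or \emph{drift}, are
\begin{equation}\label{eq:drift}
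\Delta=\|\widehat D_0(y)-x\|^2-\|\widehat D_1(y)-x\|^2,\qquad
J(\sigma)=L_1(\widehat D_0)-L_1(\widehat D_1).
\end{equation}
For smooth models, Gaussian integration by parts shows that $J(\sigma)/(2\sigma^4)$ is also the mean difference of the Hyv\"arinen scores $\operatorname{div}s+\frac12\|s\|^2$ at $y$. If the $\widehat D_i$ are the exact posterior means, then by \cite{verdu}
\begin{equation}\label{eq:verdu}
\int_0^\infty J(\sigma)\,\sigma^{-3}\,d\sigma=\KL(p_1\|p_0).
\end{equation}

Working on the cube also covers Gaussian mixtures centered on it. A component variance $\sigma_0^2$ can be counted as part of the injected noise. With $v=\sigma_0^2+\sigma^2$ and $s(y)=(D(y)-y)/v$, the DSM objective is $v^{-2}L_i(D)$ plus a constant, where $x$ now denotes the center.

\subsection{A General Black-Box Model}

\begin{definition}\label{def:task}
A \emph{denoising task} consists of a corruption kernel $\mathcal K(dy\mid x)$ into a standard Borel space, a set $\mathcal A$ of outputs in a Euclidean space, a target $g(x,y)\in\mathcal A$, and a loss $\ell$ satisfying
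\[
\ell(g(x,y);x,y)=0,\qquad \|a-g(x,y)\|^2\le\ell(a;x,y)\le B\quad(a\in\mathcal A).
\]
A \emph{$q$-query denoiser} $D$ receives $y$, makes at most $q$ adaptive queries to the oracle $x'\mapsto(p_0(x'),p_1(x'))$, and returns an element of $\mathcal A$. Its other computations are deterministic and measurable but otherwise unrestricted. Its risk is $L_i(D)=\E_{x\sim p_i}\,\ell(D(y);x,y)$.
\end{definition}

DSM is the case $\mathcal A=[-1,1]^d$, $g=x$, $B=4d$. To predict a coordinate from a prefix or from a masked copy of $x$, let $\mathcal A=[e^{-d},1-e^{-d}]$ be the probability assigned to $+1$. Let $g$ be the endpoint on the correct side and $\ell$ the cross-entropy minus its minimum, so that $B=d$. Random coins can be included in $y$.

\begin{definition}\label{def:detector}
A \emph{detector} consists of $K$ tasks, $q$-query denoisers $D_1,\ldots,D_K$, a precision $\rho>0$, and a stopping rule. At step $t$ it draws fresh corruptions $y_t=(y_{t,1},\ldots,y_{t,K})$ from a fixed joint kernel with marginals $\mathcal K_j(\cdot\mid x_t)$. The stopping rule receives
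\[
x_t,\qquad y_t,\qquad D_j(y_{t,j})+\rho\,\xi_{t,j}\quad(j\le K),
\]
where the $\xi_{t,j}$ are unobserved independent standard Gaussian vectors. It has unlimited memory and computation. Only the denoisers query the oracle.
\end{definition}

The tasks may use different noise scales or different kinds of corruption, and they may be repeated. The term $\rho\xi_{t,j}$ models round-off. Without it, a denoiser could hide the likelihood ratio in remote digits of its output at arbitrarily small cost in loss.

\section{Theoretical Analysis}\label{sec:theory}

We first treat query-bounded denoisers and then shallow networks. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Query-Bounded Denoisers}

Fix $\alpha\in(0,1/2]$ and set
\[
\Lambda=2^{\lfloor\alpha d/60\rfloor},\qquad M=\Lambda^{38},\qquad\lambda=\Lambda^{49}2^{-d}.
\]
We have not optimized these exponents. Draw \emph{modes} $c_{b,u}$, for $b\in\{0,1\}$ and $u\in[M]$, independently and uniformly from $\mathcal X$. Put
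\begin{equation}\label{eq:pair}
\mu_b=\frac1M\sum_{u=1}^M\delta_{c_{b,u}},\qquad
p_0=\tfrac34\mu_0+\tfrac14\mu_1,\qquad p_1=\tfrac14\mu_0+\tfrac34\mu_1 .
\end{equation}
The change affects only the mixture weights.

\begin{assumption}[Budget]\label{ass:budget}
The detector is selected from a list of at most $2^\Lambda$ detectors, fixed before the modes are drawn. Each has $q\le2^{(1-\alpha)d}$ and $K,B,1/\rho\le\Lambda$.
\end{assumption}

The selection may depend on $p_0,p_1$ in any way. Thus training may use unlimited data and time to set $\Lambda$ bits, which can describe network weights, noise scales, a learned corruption process and a learned stopping rule. For example, the list may contain all admissible detectors with programs shorter than $\Lambda$ bits.

We need only a weak consequence of good training. Let $\Pi(\cdot\mid y)$ be the posterior of $x$ under the \emph{uniform} prior on $\mathcal X$. It depends only on the kernel, and for isotropic Gaussian noise it is an explicit product measure.

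\begin{definition}\label{def:slack}
The \emph{checked version} $D^\circ$ of $D$ runs $D$. At the first query $x'$ with $p_0(x')>0$ and $\Pi(x'\mid y)\ge\lambda$, it stops and returns $g(x',y)$. If there is no such query, it returns $D(y)$. The \emph{slack} of a detector is
\[
\eta=\sum_{j=1}^K\ \min_{i\in\{0,1\}}\big(L_i(D_j)-L_i(D_j^\circ)\big)^+ .
\]
\end{definition}

Checking uses no additional queries or trained parameters. Since $(D^\circ)^\circ=D^\circ$, any model class becomes closed under checking at the cost of one bit. For a closed class, the slack is at most the total excess risk of the denoisers within that class. In particular, $\eta=0$ if each $D_j$ minimizes $L_0$ or $L_1$.

\begin{lemma}[The loss does not move]\label{lem:loss}
Under Assumption~\ref{ass:budget} and for $d\ge d_0(\alpha)$, with probability at least $1-1/\Lambda$ over the modes, every detector in the list satisfies
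\[
\sum_{j=1}^K|L_1(D_j)-L_0(D_j)|\le3\eta+1/\Lambda .
\]
\end{lemma}

Lemma~\ref{lem:loss} does not use round-off. Suppose $\widehat D_0,\widehat D_1$ minimize $L_0,L_1$ over a common closed class within the budget. Then $L_0(\widehat D_0)\le L_0(\widehat D_1)$, so $0\le J(\sigma)\le1/\Lambda$, whichever noise scale is selected. By contrast, $2^d$ queries suffice to compute the exact posterior means, which satisfy \eqref{eq:verdu}. Our main theorem shows that no other use of the outputs helps.

\begin{theorem}[WADD with query-bounded denoisers]\label{thm:main}
Under Assumption~\ref{ass:budget} and for $d\ge d_0(\alpha)$, the following hold with probability at least $1-1/\Lambda$ over the modes.
\begin{enumerate}
\item[(a)] The likelihood-ratio CUSUM uses one query per observation and satisfies \eqref{eq:easy}.
\item[(b)] For every detector in the list and all $1\le\nu\le n\le\Lambda$,
\[
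\big|\PP_\nu(T\le n)-\PP_\infty(T\le n)\big|\le\frac{\sqrt{3n\eta}}{\rho}+\frac1\Lambda .
\]
\item[(c)] For every detector in the list that uses a CUSUM rule, with any increment and threshold,
\[
\WADD\ge\frac1{600}\min\Big\{\ARL,\ \frac{\rho^2}{\eta},\ \Lambda\Big\}.
\]
\end{enumerate}
\end{theorem}

For exact minimizers, the delay is therefore proportional to the run length until it becomes exponential in $d$. A rule that ignores the data does as well, up to a constant. The failure lies in the training objective: a one-query model that minimizes a likelihood or classification loss recovers the likelihood ratio exactly.

\begin{remark}
The term $\rho^2/\eta$ is necessary. Take $y=x$, target $0$ and squared loss, and let the denoiser return $\sqrt\eta\,\operatorname{sign}\log(p_1/p_0)(x)$. Its slack is $\eta$. The sign of its noisy output is a coin whose bias, of order $\min\{1,\sqrt\eta/\rho\}$, reverses at the change. This gives delay $O((1+\rho^2/\eta)\log\gamma)$ for $\gamma\ge2$. On this instance, a denoiser can reveal the change only by being suboptimal.
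\end{remark}

\subsection{One-Hidden-Layer Networks}

The experiments of \cite{zhou} use one hidden layer. For this architecture we give an explicit example, with no oracle and no closure assumption. Let
\begin{equation}\label{eq:parity}
p_i(x)=2^{-d}\Big(1+\frac{2i-1}{2}\chi(x)\Big),\qquad
\chi(x)=\prod_{k=1}^dx_k=\cos\Big(\frac\pi2\Big(d-\sum_kx_k\Big)\Big).
\end{equation}
The log-likelihood ratio $\chi(x)\log3$ is a single neuron, and it achieves \eqref{eq:easy}. Let $\mathcal F_W$ contain all networks
\[
D(y)=\sum_la_l\,\phi_l(w_l\cdot y),\qquad a_l,w_l\in\mathbb R^d,\qquad\sum_l\|a_l\|_1\le W,
\]
of any finite width, with arbitrary measurable activations $\phi_l:\mathbb R\to[-1,1]$. Define
\[
\Phi(\sigma)=\frac1{2\sigma^2}+\frac{\pi^2d}{8}\cdot\frac{\sigma^2}{1+\sigma^2}.
\]

\begin{theorem}[Drift and WADD with shallow denoisers]\label{thm:shallow}
There are universal constants $c,C>0$ with the following property. Let $d\ge7$, $W\ge d+1$ and $\sigma>0$. For the pair \eqref{eq:parity} and Gaussian noise of scale $\sigma$, let $\widehat D_i\in\mathcal F_W$ satisfy $L_i(\widehat D_i)\le\inf_{\mathcal F_W}L_i+\epsilon$. Then
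\begin{align*}
J(\sigma)&\le CWd\,e^{-\Phi(\sigma)}+3\epsilon&&\text{for every }\sigma,\\
J(\sigma)&\ge c\,\sigma\,e^{-\Phi(\sigma)}-2\epsilon&&\text{if }\sigma^2\le d^{-1/2}.
\end{align*}
The CUSUM with increment \eqref{eq:drift} and threshold $\tau$ has
\[
\WADD\ge\frac{c\,\tau}{W\big(Wd\,e^{-\Phi(\sigma)}+\epsilon\big)^{1/2}} .
\]
The minimum of $\Phi$ is $(\pi\sqrt d-1)/2$, attained at $\sigma_*^2=2/(\pi\sqrt d-2)\le d^{-1/2}$.
\end{theorem}

The two terms of $\Phi$ give an explicit noise tradeoff of the kind sought in \cite{zhou}. With too little noise the modes do not overlap. With too much, a shallow network cannot see the parity. For polynomial $W$ and $\epsilon\to0$, the bounds match up to polynomial factors near $\sigma_*$, so the best drift is $e^{-\pi\sqrt d/2+O(\log d)}$. It is attained only at $\sigma^2=(2+o(1))/(\pi\sqrt d)$. At every noise scale, an inverse-polynomial or larger threshold gives delay at least $e^{\pi\sqrt d/4-O(\log d)}$.

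\section{Conclusion}

With exact scores, noise injection makes every change visible. We have shown that optimal denoisers of limited power need not inherit this property. In the black-box model, no corruption process repairs the failure, even with nearly enough queries to enumerate the sample space. For shallow networks and a parity change, the best noise scale can be computed, but the resulting drift is negligible. A general delay guarantee in these models therefore needs more than optimal training and an easy change.

The results have three limitations. First, Theorem~\ref{thm:main} is a black-box statement, and we prove no analogue for general deep networks on an explicit distribution. Second, the denoisers are fixed during monitoring, and their internal activations are not observed. Third, the models are evaluated under the corruption at which their loss is measured. The statistic of \cite{zhou} differentiates them at clean observations, where a small DSM loss gives no control, and our lower bounds do not cover that statistic.

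\begin{thebibliography}{99}
\bibitem{page} E.~S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol.~41, 1954.
\bibitem{lorden} G.~Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol.~42, 1971.
\bibitem{zhou} W.~Zhou, L.~Xie, Z.~Peng, and S.~Zhu, ``Sequential change point detection via denoising score matching,'' arXiv:2501.12667, 2025.
\bibitem{wenliang} L.~K. Wenliang and H.~Kanagawa, ``Blindness of score-based methods to isolated components and mixing proportions,'' NeurIPS workshop, 2021.
\bibitem{songermon} Y.~Song and S.~Ermon, ``Generative modeling by estimating gradients of the data distribution,'' in \emph{NeurIPS}, 2019.
\bibitem{wu} S.~Wu, E.~Diao, T.~Banerjee, J.~Ding, and V.~Tarokh, ``Quickest change detection for unnormalized statistical models,'' arXiv:2302.00250, 2023.
\bibitem{adibi} A.~Adibi, M.~Maleki, S.~Kulkarni, and H.~V. Poor, ``Quickest change detection with diffusion-integrated scores,'' arXiv:2610.12200, 2026.
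\bibitem{li} A.~C. Li, M.~Prabhudesai, S.~Duggal, E.~Brown, and D.~Pathak, ``Your diffusion model is secretly a zero-shot classifier,'' in \emph{ICCV}, 2023.
\bibitem{koehler} F.~Koehler, A.~Heckett, and A.~Risteski, ``Statistical efficiency of score matching: The view from isoperimetry,'' in \emph{ICLR}, 2023.
\bibitem{qin} Y.~Qin and A.~Risteski, ``Fit like you sample: Sample-efficient generalized score matching from fast mixing diffusions,'' in \emph{COLT}, 2024.
\bibitem{chewi} S.~Chewi, A.~Kalavasis, A.~Mehrotra, and O.~Montasser, ``DDPM score matching and distribution learning,'' arXiv:2504.05161, 2025.
\bibitem{dennehy} A.~Dennehy, R.~Muthukumar, R.~Willett, and N.~Chandramoorthy, ``Diffusion models recover accurate mixture weights despite score function insensitivity,'' arXiv:2607.15485, 2026.
\bibitem{montanari} A.~Montanari and V.~Vu, ``Computational bottlenecks for denoising diffusions,'' arXiv:2503.08028, 2025.
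\bibitem{song} M.~J. Song, ``Cryptographic hardness of score estimation,'' arXiv:2404.03272, 2024.
\bibitem{lin} C.-C. Lin, A.~Jaech, X.~Li, M.~R. Gormley, and J.~Eisner, ``Limitations of autoregressive models and their alternatives,'' in \emph{NAACL}, 2021.
\bibitem{xun} Z.~Xun and E.~Price, ``Query lower bounds for diffusion sampling,'' arXiv:2604.10857, 2026.
\bibitem{dogariu} E.~Dogariu and J.~Bruna, ``Barron optimal transport I: Generative modeling,'' arXiv:2610.10875, 2026.
\bibitem{yao} A.~C. Yao, ``Coherent functions and program checkers,'' in \emph{STOC}, 1990.
\bibitem{de} A.~De, L.~Trevisan, and M.~Tulsiani, ``Time space tradeoffs for attacks against one-way functions and PRGs,'' in \emph{CRYPTO}, 2010.
\bibitem{eldan} R.~Eldan and O.~Shamir, ``The power of depth for feedforward neural networks,'' in \emph{COLT}, 2016.
\bibitem{vincent} P.~Vincent, ``A connection between score matching and denoising autoencoders,'' \emph{Neural Comput.}, vol.~23, 2011.
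\bibitem{verdu} S.~Verd\'u, ``Mismatched estimation and relative entropy,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\end{thebibliography}

\appendices
\section{Detailed Proofs for Section~\ref{sec:theory}}\label{app:proofs}

Lemmas~\ref{lem:uniform} and~\ref{lem:sharp} prepare the proofs of Lemma~\ref{lem:loss} and Theorem~\ref{thm:main}. Lemma~\ref{lem:ridge} prepares the proof of Theorem~\ref{thm:shallow}.

\subsection{Query-Bounded Denoisers}

Throughout this subsection $d\ge d_0(\alpha)$, so that $\Lambda$ exceeds a universal constant. Note that $q2^{-d}\le\Lambda^{-60}$ and $p_0/3\le p_1\le3p_0$.

Given an observation $x$, its corruptions $y$ and an oracle, run each $D_j$ on $y_j$. \emph{Cut} the run when it first queries $x$, before the answer is given. The \emph{record} of the step consists of $x$, $y$, all queries answered before the cuts together with their answers, and the set of runs that were cut. For a run that is not cut, all queries and answers are recorded.

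A \emph{test} $\theta$ consists of a detector in the list, a length $n\le\Lambda$, a pattern $(i_1,\ldots,i_n)\in\{0,1\}^n$, and a measurable function $\varphi$ of $n$ records with values in $[0,1]$. Given the modes, it has two values.
\begin{itemize}
\item The \emph{real value} $V_\theta$ is the mean of $\varphi$ when the $x_t\sim p_{i_t}$ are independent and the true oracle is used.
\item For the \emph{ideal value} $U_\theta$, draw independent uniform subsets $R_0,R_1\subset[M]$ of size $r=\Lambda^{24}$, and let $R=\{(b,u):u\in R_b\}$. Let $O_R$ be the oracle obtained by deleting the terms indexed by $R$ from \eqref{eq:pair}, without renormalizing. Then $U_\theta$ is the mean of $\varphi$ when $O_R$ is used and the $x_t$ are independent and uniform on $\mathcal X$.
\end{itemize}
The ideal value does not depend on the pattern.

\begin{lemma}\label{lem:uniform}
Let $\Theta$ be a set of at most $2^{2\Lambda}$ tests, fixed before the modes are drawn. With probability at least $1-\Lambda^{-2}$, we have $\max_{\theta\in\Theta}|V_\theta-U_\theta|\le\Lambda^{-8}$.
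\end{lemma}

\begin{proof}
In the real experiment $x_t=c_{b_t,u_t}$, where $b_t=i_t$ with probability $3/4$ and $u_t$ is uniform on $[M]$. Let $V'_\theta$ be the value obtained by first drawing $R$ and then drawing each $u_t$ uniformly from $R_{b_t}$. Let $V''_\theta$ be the value when, in addition, the oracle is replaced by $O_R$.

\emph{Step 1: sampling from $R$.} Fix the types $b_t$. Under either sampling method, the indices $(b_t,u_t)$ are distinct except with probability at most $n^2/(2r)$. Given that they are distinct, they have the same law under both methods. Hence $|V_\theta-V'_\theta|\le\Lambda^2/(2r)$.

\emph{Step 2: deleting $R$ from the oracle.} Let $N_{t,j}$ count the indices other than $(b_t,u_t)$ whose modes are queried when $D_j$ runs on $y_{t,j}$ with the true oracle. We first bound this count for fixed $\theta,t,j$, with the modes random.

Condition on $(b_t,u_t)$, and fix a set $S$ of $h=3\Lambda$ other indices. Condition also on $y_{t,j}$ and on all modes outside $S$. The modes in $S$ remain independent and uniform. If all of them are queried, their positions are determined by the times in $[q]$ at which they are first queried. Indeed, these times let us replay the run: the modes of $S$ at the current query point are those first queried now and those already located there. So at most $q^h$ of the $2^{dh}$ placements have all of $S$ queried. A union bound over $S$ gives
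\begin{equation}\label{eq:hits}
\PP(N_{t,j}\ge h)\le(2Mq2^{-d})^h\le2^{-3\Lambda}.
\end{equation}

The records under the two oracles agree unless some run with the true oracle queries a mode indexed by $R$ before its cut. Such a point differs from $x_t$, so its index is not $(b_t,u_t)$. Given the modes, $(b_t,u_t)$ and $y_t$, every other index lies in $R$ with probability at most $r/M$. Therefore
\[
|V'_\theta-V''_\theta|\le\sum_{t\le n}\sum_{j\le K}\Big(\frac{hr}M+\PP(N_{t,j}\ge h\mid\text{modes})\Big).
\]
We bound the maximum over $\theta$ of the probability terms by their sum. By \eqref{eq:hits},
\[
\E\max_\theta|V'_\theta-V''_\theta|\le3\Lambda^{-11}+\Lambda^22^{-\Lambda}.
\]

\emph{Step 3: the deleted modes look uniform.} Fix $R$ and the modes outside $R$. This fixes $O_R$. Let $F_\theta$ and $U_\theta(R)$ be the conditional versions of $V''_\theta$ and $U_\theta$. Then $F_\theta$ is a function of the $2r$ independent uniform modes indexed by $R$, and $U_\theta(R)$ does not depend on them.

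Distinct indices give independent uniform observations after averaging over these modes. Hence $|\E F_\theta-U_\theta(R)|\le\Lambda^2/(2r)$. Changing one mode changes $F_\theta$ by at most the probability that its index is drawn, which is at most $\Lambda/r$. The bounded differences inequality \cite{blm} gives $\E e^{z(F_\theta-\E F_\theta)}\le e^{z^2\Lambda^2/(4r)}$ for all real $z$. The sub-Gaussian maximal inequality then gives
\[
\E\max_\theta|F_\theta-\E F_\theta|\le\Lambda\sqrt{\log(2|\Theta|)/r}\le\sqrt2\,\Lambda^{-21/2}.
\]

Averaging over the conditioning and adding the three steps,
\[
\E\max_\theta|V_\theta-U_\theta|\le\Lambda^{-22}+3\Lambda^{-11}+\Lambda^22^{-\Lambda}+\sqrt2\,\Lambda^{-21/2}\le\Lambda^{-10}.
\]
Markov's inequality completes the proof.
\end{proof}

Define $D_j^\#=g_j(x,y_j)$ if the $j$th run is cut, and $D_j^\#=D_j(y_j)$ otherwise. This quantity is a function of the record. We abbreviate $\ell_j(a;x,y_j)$ to $\ell_j(a)$ and set
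\[
e_j=\ell_j(D_j(y_j))-\ell_j(D_j^\#).
\]
It equals $\ell_j(D_j(y_j))$ if the run is cut and $0$ otherwise. By Definition~\ref{def:task},
\begin{equation}\label{eq:dominate}
\|D_j(y_j)-D_j^\#\|^2\le e_j .
\end{equation}
Let $\mathcal B_j$ be the event that at least one of the following occurs:
\begin{enumerate}
\item[(B1)] a recorded query $x'$ of run $j$ has a nonzero answer and $\Pi_j(x'\mid y_j)\ge\lambda$;
\item[(B2)] run $j$ is cut and $\Pi_j(x\mid y_j)<\lambda$.
\end{enumerate}
This event is also determined by the record.

We now choose $\Theta$. For each detector in the list, include the following tests:
\begin{itemize}
\item the one-step tests $\mathbf 1_{\mathcal B_j}$ and $\ell_j(D_j^\#)/B$, for each $j$ and both patterns;
\item for each $n\le\Lambda$, the conditional probability, given the records, that the rule stops by time $n$ when it is fed $D_j^\#+\rho\xi_{t,j}$ in place of the actual outputs, with the pattern of each change point $\nu\in\{1,\ldots,n,\infty\}$.
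\end{itemize}
Then $|\Theta|\le2^\Lambda(\Lambda^2+5\Lambda)\le2^{2\Lambda}$. Let $\mathcal G$ be the event that the conclusion of Lemma~\ref{lem:uniform} holds and all modes are distinct. Since $2^d\ge\Lambda^{120}$, its complement has probability at most $\Lambda^{-2}+2M^22^{-d}\le1/\Lambda$. We work on $\mathcal G$ for the rest of this subsection.

\begin{lemma}\label{lem:sharp}
Every detector in the list satisfies $\sum_j\max_i\E_{x\sim p_i}e_j\le3\eta+6\Lambda^{-6}$.
\end{lemma}

\begin{proof}
We first bound the probability of $\mathcal B_j$ in the ideal experiment. There $x$ is uniform and independent of $O_R$, so $\Pi_j(\cdot\mid y_j)$ is its true posterior. For every fixed $x'$ we have $\E\,\Pi_j(x'\mid y_j)=2^{-d}$. Markov's inequality and a union bound over the modes bound the probability of (B1) by $2M2^{-d}/\lambda=2\Lambda^{-11}$. Given $y_j$ and $O_R$, the denoiser queries a fixed set of at most $q$ points. So (B2) has probability at most $q\lambda\le\Lambda^{-11}$. On $\mathcal G$ it follows that, under either $p_i$,
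\[
\PP(\mathcal B_j)\le3\Lambda^{-11}+\Lambda^{-8}\le2\Lambda^{-8}.
\]

In the real experiment, $D_j^\circ(y_j)=D_j^\#$ outside $\mathcal B_j$. Indeed, if the run is not cut, the check never stops it and both equal $D_j(y_j)$. If it is cut, the check stops it exactly at the mode $x$ and both equal $g_j(x,y_j)$. Consequently, for each $i$,
\[
\E_{x\sim p_i}e_j\le L_i(D_j)-L_i(D_j^\circ)+2B\Lambda^{-8}.
\]
Apply this with the $i$ that attains the minimum in Definition~\ref{def:slack}. Since $e_j\ge0$, its mean under the other distribution is at most three times as large. Summing over $j$ and using $KB\le\Lambda^2$ proves the claim.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:loss}]
The test $\ell_j(D_j^\#)/B$ has the same ideal value for both patterns. So the means of $\ell_j(D_j^\#)$ under $p_0$ and $p_1$ differ by at most $2B\Lambda^{-8}$. We also have $L_i(D_j)=\E_{x\sim p_i}[\ell_j(D_j^\#)+e_j]$ with $e_j\ge0$. Lemma~\ref{lem:sharp} gives
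\[
\sum_j|L_1(D_j)-L_0(D_j)|\le2KB\Lambda^{-8}+3\eta+6\Lambda^{-6}\le3\eta+1/\Lambda.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
(a) The modes are distinct, so $\log(p_1/p_0)=\pm\log3$ on the support, with post-change mean $\frac12\log3$. Thus \eqref{eq:easy} applies.

(b) Let $T^\#$ be the stopping time obtained when every output $D_j(y_{t,j})$ is replaced by $D_j^\#$. Condition on $(x_t,y_t)_{t\le n}$. The two arrays of noisy outputs are then Gaussian with covariance $\rho^2\mathbf I$. By Pinsker's inequality, their total variation distance is at most the distance between their means divided by $2\rho$. By \eqref{eq:dominate}, Jensen's inequality and Lemma~\ref{lem:sharp}, for every $\nu$ including $\infty$,
\[
|\PP_\nu(T\le n)-\PP_\nu(T^\#\le n)|
\le\frac{\sqrt{n(3\eta+6\Lambda^{-6})}}{2\rho}
\le\frac{\sqrt{3n\eta}}{2\rho}+\frac{\sqrt6}{2}\Lambda^{-3/2}.
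\]
The probabilities $\PP_\nu(T^\#\le n)$ and $\PP_\infty(T^\#\le n)$ are the real values of two tests in $\Theta$ with the same ideal value. They differ by at most $2\Lambda^{-8}$. The claim follows because $\sqrt6\Lambda^{-3/2}+2\Lambda^{-8}\le1/\Lambda$.

(c) We may assume $m=\WADD<\infty$. Since $1\le\E_1T\le m$, the integer $n=\lceil2m\rceil$ satisfies $n\le3m$ and $\PP_1(T\le n)\ge1/2$. If $n>\Lambda$, then $m>\Lambda/3$. If $\sqrt{3n\eta}/\rho>1/8$, then $m>\rho^2/(576\eta)$. Otherwise (b) gives $\PP_\infty(T\le n)\ge1/4$.

In that last case, note that the recursion \eqref{eq:cusum} is monotone in its starting value and that $\mathcal S_t^+\ge0$. Under $\PP_\infty$, each successive block of $n$ steps therefore raises an alarm with conditional probability at least $1/4$. Hence $\ARL\le4n\le12m$.
\end{proof}

\subsection{One-Hidden-Layer Networks}

Let $v=\sigma^2$. In this subsection, $\E$ without a subscript refers to $x$ uniform on $\mathcal X$ and $y=x+\sigma\xi$. Given $y$, the coordinates of $x$ are then independent with means $m_k(y)=\tanh(y_k/v)$. The denoiser $m=(m_1,\ldots,m_d)$ belongs to $\mathcal F_d$. With $\psi(z)=\sech^2(z/v)$, put
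\[
f_j(y)=\E[\chi(x)(x_j-m_j(y))\mid y]=\psi(y_j)\prod_{k\ne j}m_k(y),\qquad
\Gamma(h)=\E\langle h(y),f(y)\rangle .
\]
For bounded $h$, expanding the square and using \eqref{eq:parity} gives
\begin{equation}\label{eq:expand}
L_i(m+h)-L_i(m)=\E_{x\sim p_i}\|h(y)\|^2-(2i-1)\Gamma(h).
\end{equation}

Let $n_v$ be the $\mathcal N(0,v)$ density. Each $y_j$ has density $e^{-1/(2v)}\cosh(z/v)\,n_v(z)$. Using $\sech\le1$ and $\int\sech(z/v)\,dz=\pi v$ for the first bound, and integrating over $|z|\le v$ for the second, we get
\begin{equation}\label{eq:psi}
\E\psi(y_j)\le C\min\{1,\sigma\}\,e^{-1/(2v)}\ \ \text{for all }v,\qquad
\E\psi(y_j)^2\ge c\,\sigma e^{-1/(2v)}\ \ \text{for }v\le1.
\end{equation}

\begin{lemma}\label{lem:ridge}
For all $j$, all $w\in\mathbb R^d$ and all measurable $\phi$ with $|\phi|\le1$, we have $|\E[\phi(w\cdot y)f_j(y)]|\le Cd\,e^{-\Phi(\sigma)}$.
\end{lemma}

\begin{proof}
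Let $x',y',w'$ omit coordinate $j$, and let $\chi'=\prod_{k\ne j}x_k$. The expectation equals $\E[\psi(y_j)\chi'\phi(w_jy_j+w'\cdot y')]$. It vanishes if $w'=0$. Otherwise we rescale the argument of $\phi$ so that $\|w'\|=1$. Conditioning on $y_j$, its absolute value is at most $\E\psi(y_j)\cdot\|F\|_{L^1}$, where
\[
F(z)=\E[\chi'\,n_v(z-w'\cdot x')],\qquad
|\widehat F(\omega)|=\prod_{k\ne j}|\sin(\omega w_k)|\,e^{-v\omega^2w_k^2/2}.
\]
For $0\le s\le\pi/2$ we have $\sin s\le e^{-(\pi/2-s)^2/2}$ and $(\pi/2-s)^2+vs^2\ge\pi^2v/(4(1+v))$. Hence
\[
|\sin s|\,e^{-vs^2/2}\le\exp\Big(-\frac{\pi^2v}{8(1+v)}\Big).
\]
This extends to all real $s$, by symmetry and because it is immediate for $|s|\ge\pi/2$. Let $\kappa$ be the $(d-1)$th power of the right side, so that $\kappa\ge e^{-\pi^2d/8}$. Then
\[
|\widehat F(\omega)|\le\min\{\kappa,e^{-v\omega^2/2}\}\le\kappa^{1-1/d}e^{-v\omega^2/(2d)}\le C\kappa\,e^{-v\omega^2/(2d)}.
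\]
Fourier inversion gives $|F|\le C\kappa\sqrt d/\sigma$. Since $|w'\cdot x'|\le\sqrt d$, the integral of $|F|$ over $|z|>(1+2\sigma)\sqrt d$ is at most $2e^{-2d}\le2\kappa$. Thus $\|F\|_{L^1}\le Cd\kappa(1+1/\sigma)$. Multiplying by the first bound in \eqref{eq:psi} proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:shallow}]
\emph{Upper bound on the drift.} By Lemma~\ref{lem:ridge} and $W\ge d$, every $D\in\mathcal F_W$ satisfies
\[
|\Gamma(D-m)|\le\beta:=CWd\,e^{-\Phi(\sigma)}.
\]
Let $h_i=\widehat D_i-m$. Since $m\in\mathcal F_W$, near-optimality and \eqref{eq:expand} give $\E_{x\sim p_i}\|h_i\|^2\le\beta+\epsilon$. As $p_1\le3p_0$,
\[
J(\sigma)=\E_{x\sim p_1}\|h_0\|^2-\Gamma(h_0)-\E_{x\sim p_1}\|h_1\|^2+\Gamma(h_1)\le5\beta+3\epsilon .
\]

\emph{Delay.} The same estimates give $\E_{x\sim p_1}\|\widehat D_0-\widehat D_1\|^2\le8(\beta+\epsilon)$. We have $\Delta=\langle\widehat D_0-\widehat D_1,\widehat D_0+\widehat D_1-2x\rangle$, and the second factor has norm at most $4W$. So $\E_{x\sim p_1}|\Delta|\le12W\sqrt{\beta+\epsilon}$. At the alarm, $\tau\le\sum_{t\le T}|\Delta_t|$. Wald's identity gives
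\[
\WADD\ge\E_1T\ge\frac{\tau}{12W\sqrt{\beta+\epsilon}}.
\]

\emph{Lower bound on the drift.} Suppose $v\le d^{-1/2}$, so that $v<4/\pi^2$. Let $h$ have first coordinate
\[
\tfrac13\,\psi(y_1)\prod_{k\ge2}\sin(\pi y_k/2)
\]
and all other coordinates zero. The function $\sech$ is a characteristic function, and hence so is $\psi$. Also, $\sin z$ is the average of $e^{\pm\mathrm i(z-\pi/2)}$. The displayed function is therefore $\frac13$ times the mean of $\cos(\omega\cdot y+b)$ over a random pair $(\omega,b)$. Finite averages converge to this mean in $L^2$. Since $W\ge d+1$, it follows that $\inf_{\mathcal F_W}L_1\le L_1(m+h)$.

Direct computation gives
\[
\E[m_k(y)\sin(\pi y_k/2)]=e^{-\pi^2v/8},\qquad
\E\sin^2(\pi y_k/2)=e^{-\pi^2v/4}\cosh(\pi^2v/4)\le e^{-\pi^2v/8},
\]
where we used $\cosh z\le e^{z/2}$ on $[0,1]$. Put $G=e^{-\pi^2v(d-1)/8}\,\E\psi(y_1)^2$. Then $\Gamma(h)=G/3$, and $\E_{x\sim p_1}\|h\|^2\le\frac32\E\|h\|^2\le G/6$. By \eqref{eq:expand},
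\[
L_1(\widehat D_1)\le L_1(m)-G/6+\epsilon .
\]
Next, \eqref{eq:expand} with $i=0$ and the near-optimality of $\widehat D_0$ give $\Gamma(h_0)\le\epsilon$. Then \eqref{eq:expand} with $i=1$ gives $L_1(\widehat D_0)\ge L_1(m)-\epsilon$. Thus $J(\sigma)\ge G/6-2\epsilon$. Finally, $dv-dv/(1+v)\le dv^2\le1$, so \eqref{eq:psi} yields $G\ge c\,\sigma e^{-\Phi(\sigma)}$.

\emph{Optimal scale.} With $z=v/(1+v)$ and $z_*=2/(\pi\sqrt d)$,
\[
\Phi(\sigma)=\frac{\pi\sqrt d}4\Big(\frac{z_*}z+\frac z{z_*}\Big)-\frac12 .
\]
This is minimized at $z=z_*$, which gives the stated $\sigma_*$ and minimum. It exceeds the minimum by $O(\log d)$ only if $z/z_*\to1$, which justifies the discussion after the theorem.
\end{proof}

\end{document}
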